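\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal feedback without convexity for a class of multi-dimensional degenerate systems with a random jump}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stochastic control problem with a vector-valued state, random coefficients, a random jump and an arbitrary closed constraint set. Apart from the jump and a constant linear drift, the coefficients act in a fixed subspace, and the volatilities of any two distinct controls differ by a matrix whose range is this subspace. The subspace may be a line, whatever the dimension of the state. For continuous coefficients of linear growth and lower semicontinuous costs with a linear lower bound, we prove that a problem with finite value has an optimal state feedback if and only if some minimizing sequence is uniformly square integrable. No convexity is assumed. The closed-loop equation is solved in the weak sense, which cannot be avoided. The main tool is a total variation estimate for conditional laws of degenerate It\^o processes. For linear systems with constant coefficients, a scalar control and noise proportional to the control, our structural condition is also necessary. The result is applied to mean-variance selection with default, smoothed payments and nonconvex trading restrictions under a leverage limit.
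\end{abstract}

\section{Introduction}
The linear-quadratic (LQ) problem is one of the few control problems with random coefficients for which an optimal feedback is known to exist. Without constraints, the feedback comes from a matrix Riccati equation, see Tang \cite{Tang}. Hu and Zhou \cite{HZ} treated a scalar state with controls in a closed cone. Dong \cite{Dong} added a random jump, which models the default of a counterparty, and Poisson jumps were handled later in \cite{HSX,SX}. In these works the cone need not be convex, so one may for instance limit the number of assets held. Dong leaves the multi-dimensional case as an open problem.

For a scalar state, convexity is unnecessary because homogeneity determines how the value function depends on the state. The same mechanism allows closed constraints for exponential, power and logarithmic utility \cite{HIM}. In higher dimension it is lost, and even existence fails: Example \ref{ex-cone} is a cone-constrained LQ problem in the plane without an optimal control. So the first question is which multi-dimensional systems keep the property that convexity is not needed.

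The available theory does not answer it. Functional analytic methods require convex constraints \cite{CS,LZ}. Compactness methods \cite{ENJ,HL} give a relaxed control, which is made strict by the Filippov--Roxin condition. When the coefficients depend on the driving Brownian motion, that condition must include convexity of the set of pairs $(\sigma,\sigma\sigma')$, and this forces the volatility $\sigma$ to be uncontrolled. The classical construction of feedbacks from the Bellman equation \cite{Kry} uses deterministic coefficients and ellipticity. With random coefficients the value function has been characterized as a viscosity solution \cite{Qiu}, but this does not supply a minimizer.

In this paper we consider the system in $\R^n$
\begin{equation}\label{sde0}
dX_t=AX_t\,dt+\Pi\{b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t\}+\gamma(t,X_{t-},u_t)\,dL_t,\qquad X_0=x_0 .
\end{equation}
Here $L$ counts the defaults, $A$ and $\Pi\in\R^{n\times d}$ are constant matrices, and $b,\sigma,\gamma$ are random, continuous in $(x,u)$ and of linear growth. The control takes values in a closed set $\Gamma$. Our structural condition is
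\begin{equation}\label{rank}
\operatorname{rank}\big(\sigma(t,x,u)-\sigma(t,x,\tilde u)\big)=d\qquad\text{for all distinct }u,\tilde u\in\Gamma .
\end{equation}
For $d=1$ it only says that different controls have different volatilities, as in the singular case of \cite{Dong}. The dimension $n$ is arbitrary, and one Brownian motion is enough. Our results are the following.
\begin{itemize}
\item For lower semicontinuous costs with a linear lower bound, a problem with finite value has an optimal feedback exactly when it has a uniformly square integrable minimizing sequence. Finitely many expectation constraints are allowed (Theorem \ref{thm-main}).
\item For any relaxed control, the one-time laws of state and control given $(W,L)$ are reproduced exactly by a feedback drawn at random at time zero (Theorem \ref{thm-pure}).
\item For $dX=(AX+Bu)dt+\sum_jD_ju\,dW^j$ with a scalar control, constant coefficients and some $D_j\ne0$, the existence theorem holds for all closed sets and all such costs if and only if $B$ lies in the span of the $D_j$ (Theorem \ref{thm-sharp}).
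\end{itemize}

These results have two limitations. The closed-loop equation is solved on an extension of the probability space, and no uniqueness is claimed. Example \ref{ex-tanaka} shows that the extension is needed. Also, the integrability condition is automatic when $\Gamma$ is compact or the controls obey a bound $|u|\le K(1+|X|)$, but we do not verify it for general unbounded cones with quadratic cost. Thus we neither recover nor extend the explicit formulas of \cite{Dong}.

To obtain the feedback, we describe relaxed controls by a linear Fokker--Planck equation for the law of the state given $(W,L)$, and show that its extreme solutions do not randomize. The use of extreme points follows Lindenstrauss's proof of Lyapunov's theorem \cite{Lin} and the occupation measure approach \cite{BB,KS}. Under \eqref{rank}, randomizing creates a noise independent of $(W,L)$. We use this noise to split the solution into two different ones. The splitting is a relaxation scheme in the spirit of kinetic approximations \cite{PT}. It works because of Theorem \ref{thm-tv}: if the characteristics of an It\^o process are close in mean to nondegenerate constants, then the conditional law of the process and its iterated time integrals is close to a Gaussian law in total variation, on average over time. The idea of combining a weak type $(1,1)$ bound with positivity comes from Allard \cite{All} and De Philippis and Rindler \cite{DR}. The new difficulty is a stochastic singular integral with measure data, which we control by a truncated square function.

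Section 2 describes the model. Section 3 studies the Fokker--Planck equation. Section 4 solves the control problem and shows what happens without the assumptions. Section 5 treats portfolio selection.

\section{The Model and Assumptions}
Let $(\Omega,\mathcal F,\PP)$ carry a $k$-dimensional Brownian motion $W$, a counting process $L$, and a random variable $\xi$ with values in a Polish space. Let $\G_t$ be the completed $\sigma$-field generated by $\xi$ and $(W_r,L_r)_{r\le t}$, and let $\mathbb G=\{\G_t\}_{t\le T}$. The variable $\xi$ may be constant. We include it so that the setting is preserved when the initial time is moved.

A \emph{field} is a function of $(t,\omega)$ and further variables that is measurable for the product of the $\mathbb G$-predictable and Borel $\sigma$-fields. Kernels are measurable in the same sense, and $\omega$ is suppressed. We write $M'$ for a transpose, $|\cdot|$ for the Euclidean norm of a vector or matrix, $\rho(f)$ for $\int f\,d\rho$, and $\|\rho\|=\sup_{|f|\le1}\rho(f)$.

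\begin{asm}\label{a1}
$W$ is a $\mathbb G$-Brownian motion, and $M_t=L_t-\int_0^t\lambda_rdr$ is a $\mathbb G$-martingale for a bounded predictable $\lambda\ge0$. Every $F\in L^2(\G_T)$ is the sum of $\E[F|\G_0]$ and stochastic integrals with respect to $W$ and $M$.
\end{asm}
This implies $\G_{t-}=\G_t=\G_{t+}$. It holds for $L_t=1_{\{\tau\le t\}}$ under the density and immersion hypotheses of \cite{Dong}, by Kusuoka's representation theorem \cite{Kus}.

Let $\Gamma\subset\R^m$ be nonempty and closed. The costs are
\[
J_i(u)=\E\Big[\int_0^Tf_i(t,X_t,u_t)\,dt+g_i(X_T)\Big],\qquad i=0,\dots,p .
\]
\begin{asm}\label{a2}
The fields $b,\sigma,\gamma$ take values in $\R^d,\R^{d\times k},\R^n$, are continuous in $(x,u)$, and are bounded by $K(1+|x|+|u|)$. The fields $f_i$ and the $\G_T\otimes\mathcal B(\R^n)$-measurable functions $g_i$ take values in $(-\infty,\infty]$, are lower semicontinuous in $(x,u)$, and satisfy $f_i\ge-K(1+|x|+|u|)$ and $g_i\ge-K(1+|x|)$.
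\end{asm}
\begin{asm}\label{a3}
Condition \eqref{rank} holds for all $(t,\omega,x)$.
\end{asm}

\begin{defi}
An \emph{extension} is a probability space with a filtration $\mathbb H=\{\mathcal H_t\}$ satisfying the usual conditions, and an adapted copy of $(\xi,W,L)$, such that $W$ is an $\mathbb H$-Brownian motion and $M$ is an $\mathbb H$-martingale. Fields are functionals of $(\xi,W,L)$ and so are defined on every extension.

An \emph{admissible control} consists of an extension, a $\Gamma$-valued $\mathbb H$-predictable $u$ with $\E\int_0^T|u_t|^2dt<\infty$, and a c\`adl\`ag $\mathbb H$-adapted solution $X$ of \eqref{sde0}. It is a \emph{feedback control} if $u_t=\alpha(t,X_{t-})$ for a field $\alpha$.
\end{defi}
Given $z_1,\dots,z_p\in\R$, the problem is to attain
\begin{equation}\label{prob}
V=\inf\{J_0(u):\ u\text{ admissible},\ J_i(u)\le z_i\text{ for }1\le i\le p\}.
\end{equation}

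\begin{exa}
A scalar equation of order $n$, that is $dy^{(n-1)}=b\,dt+\sigma\,dW+\gamma\,dL$, has the form \eqref{sde0} with $d=1$. If $\sigma'=C_tx+D_tu$, then Assumption \ref{a3} holds for every $\Gamma$ as soon as $D_t'D_t>0$. At the other extreme, $d=n$ and $\Pi=I$ give a general system in $\R^n$ with all coefficients random.
\end{exa}

\begin{rem}
Let $\mathcal V$ be the smallest $A$-invariant subspace containing the range of $\Pi$. By pole assignment \cite{Won}, $A+\Pi K_0$ is nilpotent on $\mathcal V$ for some matrix $K_0$. Replace $A$ by $A+\Pi K_0$ and $b$ by $b-K_0x$. Then $\Pi_t=e^{-tA}\Pi$ is a polynomial of degree less than $n$. Taking $e^{-tA}X_t$ as the state preserves the assumptions and gives
\begin{equation}\label{sde}
dX_t=\Pi_t\{b\,dt+\sigma\,dW_t\}+\gamma\,dL_t .
\end{equation}
We use this form in Section 3 and in the proofs of Theorems \ref{thm-main} and \ref{thm-pure}.
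\end{rem}

\section{Extreme Solutions of the Conditional Fokker--Planck Equation}
Assumptions \ref{a1} and \ref{a2} are in force throughout this section.

\subsection{The Form of the Equation}
Conditional expectations under a time integral always denote predictable versions.
\begin{lem}\label{lem-proj}
On an extension, $\E[F|\G_T]=\E[F|\G_t]$ for $F\in L^1(\mathcal H_t)$. Let $Y_t=Y_0+\int_0^th^0_rdr+\mathcal M_t$, where $Y_0$ and $h^0$ are integrable and $\mathcal M$ is a square integrable martingale with $\mathcal M_0=0$, $d\langle\mathcal M,W\rangle=h^1dt$ and $d\langle\mathcal M,M\rangle=h^2\lambda\,dt$. Then
\[
\E[Y_t|\G_t]=\E[Y_0|\G_0]+\int_0^t\E[h^0_r|\G_r]dr+\int_0^t\E[h^1_r|\G_r]dW_r+\int_0^t\E[h^2_r|\G_r]dM_r .
\]
The same holds with $\G_t\vee\mathcal H_0$ in place of $\G_t$.
\end{lem}
\begin{proof}
By Assumption \ref{a1}, square integrable $\mathbb G$-martingales are $\mathbb H$-martingales. This gives the first claim and accounts for $Y_0$ and $h^0$. The variable $\mathcal M_t$ and the sum of the last two integrals have the same scalar product with every $\G_0$-measurable variable and every integral of a $\mathbb G$-predictable process against $W$ or $M$. These span $L^2(\G_T)$. Finally, the representation property passes to $\G_t\vee\mathcal H_0$, as one sees on products $1_HF$ with $H\in\mathcal H_0$ and $F\in L^2(\G_T)$.
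\end{proof}
Applying the lemma to exponential martingales shows that an $\mathbb H$-Brownian motion orthogonal to $W$ is independent of $\G_T\vee\mathcal H_0$. The symbol $\widetilde W$ will denote such a process, of dimension $d$.

For $c=(\beta,s,a)\in\R^d\times\R^{d\times k}\times\R^{d\times d}$ put
\[
\LL^c\varphi=\nabla\varphi'\,\Pi_t\beta+\tfrac12\operatorname{tr}(\Pi_ta\Pi_t'D^2\varphi),\qquad \NN^c\varphi=\nabla\varphi'\,\Pi_ts .
\]
Both are linear in $c$. Let $\mathcal C$ be the closed convex set on which $v:=a-ss'$ is symmetric and nonnegative. A process \emph{has characteristics} $c_t\in\mathcal C$ if, between the jumps of $L$,
\begin{equation}\label{char}
dX_t=\Pi_t\{\beta_tdt+s_tdW_t+v_t^{1/2}d\widetilde W_t\}.
\end{equation}
Suppose that $c$ is a field evaluated at $X_{t-}$, and that the jumps of $X$ are drawn from a kernel $\pi(t,X_{t-};dy)$. By Lemma \ref{lem-proj}, the law $\rho_t$ of $X_{t-}$ given $\G_t$ satisfies
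\begin{equation}\label{fp}
\begin{split}
\rho_t(\varphi)={}&\rho_0(\varphi)+\int_0^t\rho_r(\LL^c\varphi)dr+\int_0^t\rho_r(\NN^c\varphi)dW_r\\
&+\int_0^t\rho_r\Big(\int\{\varphi(\cdot+y)-\varphi\}\pi(dy)\Big)dL_r .
\end{split}
\end{equation}
Such equations are always required for each $\varphi\in C_c^\infty(\R^n)$, almost everywhere for $\mathbf P=(dt+\delta_T)\otimes\PP$.

The next lemma is the converse. Without jumps and with higher moments it is due to Lacker, Shkolnikov and Zhang \cite{LSZ}. We deduce our version from the following theorem of Kurtz and Stockbridge \cite[Theorem 1.11 and Corollary 1.12]{KS}.

Let $\mathsf E,\mathsf U$ be Polish spaces, and let $\mathcal D\subset C_b(\mathsf E)$ be an algebra that contains $1$ and separates points. Let $\mathcal A:\mathcal D\to C(\mathsf E\times\mathsf U)$ be linear, with $\mathcal A1=0$ and $|\mathcal Af|\le C_f\psi$ for one continuous $\psi\ge1$. Assume that the pairs $(f,\mathcal Af/\psi)$ lie in the bounded pointwise closure of countably many of them. Assume also that $\mathcal A$ is a pre-generator for each fixed $\mathsf u\in\mathsf U$, as the generator of a jump diffusion with Lipschitz coefficients is. Average $\mathcal A$ and $\psi$ by a Borel kernel from $\mathsf E$ to $\mathsf U$, obtaining $\bar{\mathcal A}$ and $\bar\psi$. Then every probability solution $(\mathsf p_t)_{t\ge0}$ of the forward equation for $\bar{\mathcal A}$ with $\int_0^\infty e^{-t}\mathsf p_t(\bar\psi)dt<\infty$ is the family of marginals of a solution of the martingale problem for $\bar{\mathcal A}$.

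\begin{lem}\label{lem-sup}
Let $c$ be a $\mathcal C$-valued field. Let a probability kernel $\rho$ solve \eqref{fp}, where $\rho_0$ is $\G_0$-measurable and
\[
\E\rho_0(|x|^2)+\E\int_0^T\rho_t\big(|x|^2+|\beta|^2+|a|+\pi(|y|^2)\big)dt<\infty .
\]
Then some extension carries a c\`adl\`ag process $X$ with characteristics $c(t,X_{t-})$ and jumps drawn from $\pi$, whose law given $\G_t$ is $\rho_t$ for $t=0$, $t=T$ and almost every $t$. If $\pi=\delta_0$ and $\beta,s,v^{1/2}$ are bounded and uniformly Lipschitz in $x$, then $\rho$ is determined by $\rho_0$.
\end{lem}
\begin{proof}
Encode the history by
\[
H_t=\Big(t,\ \xi,\ W_t,\ L_t,\ \Big(\int_0^te^{-jr}(W_r,L_r)dr\Big)_{j\ge0}\Big).
\]
This variable determines the paths up to time $t$. Hence $\lambda,c,\pi$ are Borel functions of $(H_{t-},x)$ outside a null set.

Let $\mathsf E$ be the state space of $(H,X)$. Let $\mathcal D$ be generated by the constants, the $C_c^\infty$ functions of single real coordinates, and a countable separating family of bounded continuous functions of $\xi$. For $\mathsf u=(c,l,y)\in\mathcal C\times[0,\|\lambda\|_\infty]\times\R^n$, let $\mathcal A$ be the generator of $(H,X)$ when $X$ has the constant characteristics $c$ and $(L,X)$ jumps by $(1,y)$ at rate $l$. After time $T$ we freeze $\Pi_t$, use $\mathsf u=0$ and let $W$ continue. The hypotheses above hold with $\psi=1+|W|+|L|+|\beta|+|a|$.

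Put $\mathsf p_t(f)=\E\rho_t(f(H_t,\cdot))$. It\^o's product rule and \eqref{fp} give the forward equation for almost every $t$ and for $t=T$. Cutoffs of $|x|^2$ in \eqref{fp} show that $\E\rho_t(|x|^2)$ is essentially bounded. By tightness, $\mathsf p$ therefore extends to a weakly continuous solution for all $t$.

We obtain a solution $(H,X)$ of the martingale problem. By cutoff, each real coordinate minus its compensator is a martingale that is continuous in probability, so there is a c\`adl\`ag version. The martingale problem identifies its semimartingale characteristics \cite[II.2.42]{JS}. In particular, the last coordinates of $H$ are the stated integrals. As $H_T$ has the right law, so does $(\xi,W,L)$, and we have an extension. The continuous martingale part of $X-\int\Pi s\,dW$ is orthogonal to $W$ and has bracket $\int\Pi v\Pi'dt$. After adjoining an independent Brownian motion it can be written as in \eqref{char}. The identity $\operatorname{Law}(H_t,X_t)=\mathsf p_t$ gives the conditional laws.

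In the Lipschitz case, $X$ is a fixed functional of $(\xi,W,L,X_0,\widetilde W)$. By Lemma \ref{lem-proj}, the law of this collection is determined by $\rho_0$.
\end{proof}

Now put $c(t,x,u)=(b,\sigma,\sigma\sigma')$. For a signed kernel $\mu$ on $\R^n\times\Gamma$ define
\[
I^\mu_t(\varphi)=\int_0^t\mu_r(\LL^c\varphi)dr+\int_0^t\mu_r(\NN^c\varphi)dW_r+\int_0^t\mu_r\big(\varphi(x+\gamma)-\varphi(x)\big)dL_r .
\]
\begin{defi}
A \emph{relaxed flow} is a probability kernel $\mu$ on $\R^n\times\Gamma$ with $\int\mu_t(|x|^2+|u|^2)d\mathbf P<\infty$ and $\mu_t(\varphi)=\varphi(x_0)+I^\mu_t(\varphi)$. By convention, at time $T$ the control equals a fixed point of $\Gamma$. We write $\mu_t(dx,du)=\rho_t(dx)q(t,x;du)$, and call $\mu$ \emph{pure} if $q$ is a Dirac mass almost everywhere.
\end{defi}
By Lemma \ref{lem-proj}, every admissible control generates a relaxed flow, namely the law of $(X_{t-},u_t)$ given $\G_t$. Its costs are $J_i(\mu)=\E[\int_0^T\mu_t(f_i)dt+\mu_T(g_i)]$. Conversely, Lemma \ref{lem-sup} applies to any relaxed flow, with characteristics $q(c)$ and with $\pi$ the image of $q$ under $\gamma$. In this case
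\begin{equation}\label{cov}
v=q(\sigma\sigma')-q(\sigma)q(\sigma)'.
\end{equation}
For a pure flow $v=0$, so \emph{every pure flow is generated by a feedback control}.

We give kernels the narrow topology, generated by the maps $\mu\mapsto\int\mu_t(f)d\mathbf P$ for bounded fields $f$ continuous in $(x,u)$. We use three standard facts \cite{CRV}. The topology is metrizable on probability kernels, since the predictable $\sigma$-field is countably generated up to null sets. Tight sets are relatively compact. The same maps are lower semicontinuous when $f\ge0$ is lower semicontinuous in $(x,u)$.

\begin{lem}\label{lem-comp}
Let $\Phi\ge0$ be continuous with $\Phi(y)/y^2\to\infty$ as $y\to\infty$. The set $\mathcal K$ of relaxed flows with $\int\mu_t(\Phi(|u|))d\mathbf P\le C$ is convex and compact, and each $J_i$ is lower semicontinuous on it.
\end{lem}
\begin{proof}
Cutoffs of $|x|^2$ and Gronwall's lemma bound $\E\mu_t(|x|^2)$ uniformly on $\mathcal K$. So $\mathcal K$ is tight, and $|x|+|u|^2$ is uniformly integrable on it. Along a convergent sequence, $\mu(\LL^c\varphi)$ converges weakly in $L^1$ and the other integrands converge weakly in $L^2$. The integrals in $I^\mu$ are bounded linear operators, so the equation passes to the limit. For the costs, add the continuous function $K(1+|x|+|u|)$ to the integrands.
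\end{proof}

\subsection{Stability in Total Variation}
Fix $s_0$ and $a_0$ with $v_0=a_0-s_0s_0'>0$. For an interval $I=[t_0,t_0+h]$ define the convex function
\[
e(c)=\sqrt h\,|\beta|+|s-s_0|^2+|a-a_0| .
\]
\begin{thm}\label{thm-tv}
For every $\delta>0$ there is $\eta>0$, depending only on $\delta,s_0,a_0$ and the dimensions, with the following property. Let $X$ be a continuous process on $I$, on any extension, with $\mathbb H$-predictable characteristics satisfying $\E\int_Ie(c_t)dt\le\eta h$. Let $\rho_t$ be the law of $X_t$ given $\G_t$. Let $\rho^*_t$ be the convolution of $\rho_{t_0}$ with the Gaussian law of mean $\int_{t_0}^t\Pi_rs_0dW_r$ and covariance $\int_{t_0}^t\Pi_rv_0\Pi_r'dr$. Then
\[
\E\int_I\|\rho_t-\rho_t^*\|\,dt\le\delta h .
\]
\end{thm}
The characteristics need not be bounded, continuous or nondegenerate.

We prepare the proof with two deterministic lemmas. Write $y=(y^0,\dots,y^{n-1})\in(\R^d)^n$, and let
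\[
Ny=(0,y^0,\dots,y^{n-2}),\qquad \mathsf D_\theta y=(\theta^{j+1/2}y^j)_{j<n}.
\]
Let $\iota$ be the inclusion of the block $y^0$, and let $\partial_1,\dots,\partial_d$ be the derivatives in that block. The matrix
\[
Q_\theta=\int_0^\theta e^{-rN}\iota\iota'e^{-rN'}dr=\mathsf D_\theta Q_1\mathsf D_\theta
\]
is positive definite. With $G_Q$ the centered Gaussian density of covariance $Q$, put
\[
\mathsf k(\theta,y,x)=G_{Q_\theta}(e^{-\theta N}x-y),\qquad\tilde{\mathsf k}(\theta,y,x)=G_{2Q_\theta}(e^{-\theta N}x-y).
\]
These are the transition densities of $dY=NYdt+\iota\,d\widetilde W$ and of $dY=NYdt+\sqrt2\,\iota\,d\widetilde W$. Their derivatives are taken in $y$.

\begin{lem}\label{lem-cz}
Let $\mathsf h$ be one of $\partial_i\mathsf k$, $\partial_i\partial_j\mathsf k$, $\partial_i\tilde{\mathsf k}$, $\partial_i\partial_j\tilde{\mathsf k}$. For a finite signed measure $f=f_\theta(dy)d\theta$ and $\eps>0$, the set of $(t,x)\in[0,1]\times\R^{nd}$ on which
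\[
\sup_{r<t}\Big|\int_0^r\!\!\int\mathsf h(t-\theta,y,x)f_\theta(dy)d\theta\Big|>\eps
\]
has Lebesgue measure at most $C\|f\|/\eps$.
\end{lem}
\begin{proof}
For first derivatives, $\int|\mathsf h(\theta,y,x)|dx=C\theta^{-1/2}$, and Chebyshev's inequality suffices.

For second derivatives, the law $(r,y)\circ(\theta,z)=(r+\theta,e^{\theta N}y+z)$ and the dilations $(\theta,z)\mapsto(l^2\theta,\mathsf D_{l^2}z)$ make $\R\times\R^{nd}$ a homogeneous group. Our integral is a truncated group convolution with
\[
\mathsf K(\theta,z)=1_{\{\theta>0\}}(\partial_i\partial_jG_{Q_\theta})(e^{-\theta N}z),
\]
or with its analogue for $2Q_\theta$. This kernel is smooth away from the origin and homogeneous of the critical degree. Since $\int\mathsf K(\theta,z)dz=0$, it has mean zero on the unit sphere. For such a kernel, the maximal operator of the truncations outside homogeneous balls is of weak type $(1,1)$; see \cite[Chapter I, \S\S5, 7 and Chapter XIII, \S5]{Stein}.

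The truncation to $\{\theta>l^2\}$ differs from the truncation outside the ball of radius $l$ by a dilate of one bounded, rapidly decreasing kernel. That difference is controlled by the Hardy--Littlewood maximal function. This proves the claim for $f\in L^1$. For measures, mollify in $y$ and use Fatou's lemma.
\end{proof}

\begin{lem}\label{lem-sq}
For every finite measure $\rho\ge0$, every $f\in L^2(\rho)$ and every $R>0$,
\[
\int_0^\infty\!\!\int 1_{\{\rho(\tilde{\mathsf k}(\theta,\cdot,x))\le R\}}\,\big|\rho\big(f\,\partial_i\mathsf k(\theta,\cdot,x)\big)\big|^2dx\,d\theta\le CR\,\rho(f^2).
\]
\end{lem}
\begin{proof}
Choose $c_1>0$ with $c_1I<Q_1$. Put $\Sigma_\theta=c_1\mathsf D_\theta^2$, $U=G_{\Sigma_\theta}*\rho$ and $Z=G_{\Sigma_\theta}*(f\rho)$. We first prove
\begin{equation}\label{trunc}
\int_0^\infty\!\!\int1_{\{U\le R\}}|\partial_iZ|^2dx\,d\theta\le CR\,\rho(f^2),
\end{equation}
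a variant of the truncation estimate for equations with measure data \cite{BG}. Dividing $\rho$ by $R$, we may take $R=1$. Let $\psi(U)=U+\sqrt{1+U}$ and $\Psi(U,Z)=Z^2/\psi(U)$. The second derivative of $\Psi$ in the direction $(\dot U,\dot Z)$ is
\[
\frac2\psi\Big(\dot Z-\frac{Z\psi'}{\psi}\dot U\Big)^2+\frac{|\psi''|}{\psi^2}Z^2\dot U^2 .
\]
It is nonnegative, and it is at least $\dot Z^2/C$ when $U\le1$. Both $U$ and $Z$ solve the heat equation with diffusion matrix $d\Sigma_\theta/d\theta$. This matrix is diagonal and nonnegative, with first block $c_1I$. Hence
\[
-\frac d{d\theta}\int\Psi(U,Z)dx\ge\frac1C\int1_{\{U\le1\}}|\partial_iZ|^2dx .
\]
By the Cauchy--Schwarz inequality, $0\le\int\Psi\,dx\le\int Z^2/U\,dx\le\rho(f^2)$. This gives \eqref{trunc}.

In the lemma, replace $x$ by $e^{\theta N}x$, a substitution with Jacobian one. By Jensen's inequality the square is then at most
\[
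\int G_{Q_1-c_1I}(z)\,|\partial_iZ(\theta,x-\mathsf D_\theta z)|^2dz .
\]
For positive definite $\Sigma$ and $\tilde\Sigma$ we have $(y-z)'\Sigma^{-1}(y-z)+z'\tilde\Sigma^{-1}z\ge y'(\Sigma+\tilde\Sigma)^{-1}y$. Therefore $G_{2Q_\theta}*\rho(x)\le R$ implies
\[
U(\theta,x-\mathsf D_\theta z)\le R(z):=CR\exp\big(\tfrac12z'(2Q_1-c_1I)^{-1}z\big).
\]
Apply \eqref{trunc} at level $R(z)$ for each $z$. The result follows because $\int G_{Q_1-c_1I}(z)R(z)dz\le CR$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-tv}]
\emph{Step 1: normalization.} Put
\[
dZ=v_0^{-1/2}\{\beta\,dt+(s-s_0)dW+v^{1/2}d\widetilde W\},\qquad Y_t=\Big(\int_{t_0}^t\frac{(t-r)^j}{j!}dZ_r\Big)_{j<n}.
\]
Expand the polynomial $\Pi_r$ at $r=t$. This shows that $X_t$ is an affine function of $Y_t$ with $\G_t\vee\mathcal H_{t_0}$-measurable coefficients. If $Z$ is replaced by $\widetilde W$, the same function yields a variable with law $\rho_t^*$ given $\G_t$. Total variation decreases under maps and under averaging. So we may enlarge $\G_t$ by $\mathcal H_{t_0}$ and compare the conditional law of $Y_t$ with the density $\mathsf k(t-t_0,0,\cdot)$.

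By Brownian scaling we may take $I=[0,1]$. Rename the characteristics of $Z$ as $(\beta,s,a)$. Then $dY=NYdt+\iota\,dZ$, $Y_0=0$, and
\[
\E\int_0^1(|\beta|+|s|^2+|a-I|)dt\le\eta_1:=C(\eta+\sqrt\eta).
\]
Assume $\eta_1\le1$. Fix $t_1\in(0,1)$ and let $\mathbb M=\mathsf k(t,0,x)\,dt\,dx\,d\PP$ on $[t_1,1]\times\R^{nd}\times\Omega$. Constants may now depend on $t_1$. In particular $\mathbb M\le C\,dt\,dx\,d\PP$.

\emph{Step 2: a decomposition.} For fixed $(t,x)$ and $r<t$, It\^o's formula and Lemma \ref{lem-proj} give
\[
P_r:=\E[\mathsf k(t-r,Y_r,x)|\G_r]=\mathsf k(t,0,x)+F_r+\mathcal M_r,
\]
where $F$ and $\mathcal M$ are continuous, start at zero, and satisfy
\[
dF_r=\E\big[\beta'\partial\mathsf k+\tfrac12\operatorname{tr}((a-I)\partial^2\mathsf k)\,\big|\,\G_r\big]dr,\qquad d\mathcal M_r=\E[(\partial\mathsf k)'s\,|\,\G_r]dW_r .
\]
A star denotes the supremum of the absolute value over $r<t$. Apply Lemma \ref{lem-cz} for each $\omega$ to the measures $\E[\beta_r;Y_r\in dy|\G_r]dr$ and $\E[a_r-I;Y_r\in dy|\G_r]dr$. This gives
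\begin{equation}\label{drift}
\mathbb M(F^*>\eps)\le C\eta_1/\eps .
\end{equation}

\emph{Step 3: the martingale term.} Define $\tilde P,\tilde F,\tilde{\mathcal M}$ in the same way from $\tilde{\mathsf k}$, with $a-2I$ in place of $a-I$. For $R\ge1$, Lemma \ref{lem-cz} gives $\mathbb M(\tilde F^*\ge\sqrt R)\le C/\sqrt R$. Until $|\tilde F|$ reaches $\sqrt R$, the martingale $\tilde{\mathsf k}(t,0,x)+\sqrt R+\tilde{\mathcal M}$ dominates $\tilde P\ge0$. Doob's inequality therefore yields
\[
\mathbb M(\tilde P^*>R)\le C/\sqrt R .
\]
For each $(r,\omega)$, apply Lemma \ref{lem-sq} to the conditional law of $Y_r$, with $f(y)$ an entry of $\E[s_r|\G_r,Y_r=y]$. By Fubini's theorem,
\[
\int\Big(\int_0^t1_{\{\tilde P_r\le R\}}d\langle\mathcal M\rangle_r\Big)d\mathbb M\le CR\,\E\int_0^1|s_r|^2dr\le CR\eta_1 .
\]
Stop $\mathcal M$ when $\tilde P$ first exceeds $R$ and use Doob's inequality again. We get
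\begin{equation}\label{mart}
\mathbb M(\mathcal M^*>\eps)\le C/\sqrt R+CR\eta_1/\eps^2 .
\end{equation}

\emph{Step 4: positivity.} For $\theta<t_1$, both $P_{t-\theta}$ and $\mathsf k(t,0,\cdot)$ are probability densities in $x$. Their $L^1$ distance is thus $2\int(\mathsf k(t,0,x)-P_{t-\theta})^+dx$, and so
\[
\E\int_{t_1}^1\!\int|P_{t-\theta}-\mathsf k(t,0,x)|\,dx\,dt\le2\int\min\Big(1,\frac{F^*+\mathcal M^*}{\mathsf k(t,0,x)}\Big)d\mathbb M .
\]
By \eqref{drift} and \eqref{mart}, the right side tends to zero with $\eta_1$, uniformly over all processes considered.

Given $\G_1$, the function $P_{t-\theta}$ is the density of $e^{\theta N}Y_{t-\theta}$ plus an independent Gaussian vector that vanishes as $\theta\to0$. It therefore converges weakly to the conditional law of $Y_t$. Total variation is lower semicontinuous, so the bound passes to the limit. The interval $[0,t_1]$ contributes at most $2t_1$. Take $t_1\le\delta/4$ and then $\eta$ small.
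\end{proof}

\subsection{Splitting a Solution}
For a relaxed flow $\mu$, let $\mathcal T(\mu)$ be the vector space of signed kernels $\nu$ that have a bounded density with respect to $\mu$ and satisfy $\nu_t(\varphi)=I^\nu_t(\varphi)$. Letting $\varphi$ tend to $1$ gives $\nu_t(1)=0$. Hence $\mu\pm\eps\nu$ are relaxed flows for small $\eps$.

\begin{thm}\label{thm-split}
If the matrix \eqref{cov} is positive definite on a set of positive $\rho_t(dx)\,dt\,d\PP$-measure, then $\mathcal T(\mu)$ is infinite-dimensional.
\end{thm}
\begin{proof}
Realize $\mu$ by a process $X$ as in Lemma \ref{lem-sup}, and write $q_t=q(t,X_{t-};\cdot)$. Fix a Borel injection $\jmath:\Gamma\to[0,1]$. The field $\zeta=\jmath-q(\jmath)$ satisfies $|\zeta|\le1$ and $q(\zeta)=0$. The process $w_t=q_t(\zeta^2)$ is positive wherever $v_t>0$.

\emph{Step 1: localization.} Choose $t_0\in(0,T)$ with $\PP(v_{t_0}>0)>0$ that is a Lebesgue point of
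\[
t\mapsto q_t(\sigma)\in L^2(\PP)\qquad\text{and}\qquad t\mapsto\big(q_t(|b|),q_t(\sigma\sigma'),w_t\big)\in L^1(\PP).
\]
Such times form a set of positive measure. Take $(s_0,a_0,w_0)$ in the support of the law of $(q_{t_0}(\sigma),q_{t_0}(\sigma\sigma'),w_{t_0})$, with $a_0-s_0s_0'>0$ and $w_0>0$. Let $\eta$ be given by Theorem \ref{thm-tv} for $\delta=1/2$.

For $\kappa\in(0,1)$ put $c^\pm_t=q_t((1\pm\kappa\zeta)c)\in\mathcal C$. Their average is $q_t(c)$, and
\[
e(c_t^\pm)\le2\sqrt h\,q_t(|b|)+2|q_t(\sigma)-s_0|^2+|q_t(\sigma\sigma')-a_0|+3\kappa\operatorname{tr}q_t(\sigma\sigma').
\]
First choose $\kappa$ small. Next let $\Omega_0\in\mathcal H_{t_0}$ be the event that the above triple lies in a small ball around $(s_0,a_0,w_0)$. Write $\E^0$ for expectation under $\PP(\cdot|\Omega_0)$. For every small $h$, the interval $I=[t_0,t_0+h]\subset(0,T)$ then satisfies
\begin{equation}\label{loc}
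\E^0\int_Ie(c^\pm_t)dt<\frac{\eta h}4,\qquad \E^0\int_I|w_t-w_0|dt+\|\lambda\|_\infty h^2<\frac{w_0h}2 .
\end{equation}
In Steps 2--5 we work on $I$ under $\PP(\cdot|\Omega_0)$, where Assumption \ref{a1} still holds. Call a triple $(Y,\ell,\tilde c)$ of processes \emph{balanced} if, for all $\varphi$ and almost every $t\in I$,
\begin{equation}\label{bal}
\E^0[\ell_t\varphi(Y_t)|\G_t]=\int_{t_0}^t\E^0[\LL^{\tilde c_r}\varphi(Y_r)|\G_r]dr+\int_{t_0}^t\E^0[\NN^{\tilde c_r}\varphi(Y_r)|\G_r]dW_r .
\end{equation}

\emph{Step 2: smoothing.} Put
\[
c^{\pm,\eps}=c^\pm1_{\{|c^+|+|c^-|\le1/\eps\}}+(0,0,\eps I).
\]
For small $\eps$ these satisfy the first inequality in \eqref{loc}. Let $\bar X^\eps$ be the continuous process starting from $X_{t_0}$ with characteristics $\frac12(c^{+,\eps}+c^{-,\eps})$, driven by the same $W$ and $\widetilde W$ as $X$. Let $X^\eps=\bar X^\eps+\eps\Upsilon$, where $\Upsilon$ is independent of everything and has density proportional to $e^{-|x|}$. As $\eps\to0$, $X^\eps$ converges in $L^2$, uniformly in time, to the process $\bar X$ obtained from $X$ by removing its jumps after $t_0$.

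The fields
\[
\hat c^\pm(t,x)=\E^0[c^{\pm,\eps}_t|\G_t,X^\eps_t=x]=\frac{\E^0[c_t^{\pm,\eps}e^{-|x-\bar X^\eps_t|/\eps}|\G_t]}{\E^0[e^{-|x-\bar X^\eps_t|/\eps}|\G_t]}
\]
are bounded and uniformly Lipschitz in $x$, and they satisfy $a-ss'\ge\eps I$. So the corresponding square roots $v^{1/2}$ are Lipschitz too. By Lemmas \ref{lem-proj} and \ref{lem-sup}, the conditional law $p_t$ of $X_t^\eps$ is the only solution of \eqref{fp} with characteristics $\frac12(\hat c^++\hat c^-)$, no jumps and initial value $p_{t_0}$.

\emph{Step 3: fast switching.} Fix $\eps$. Take an independent Poisson clock of rate $\Lambda$, and a sign $\Theta_t$ that is drawn anew by a fair coin at $t_0$ and at each ring. Let $Y$ start from $X^\eps_{t_0}$ and have characteristics $\hat c^{\Theta_{t-}}(t,Y_t)$. Let $p^\Lambda$ be its conditional law. We claim that $p^\Lambda\to p$ narrowly as $\Lambda\to\infty$.

Let $f$ be a bounded field that is uniformly Lipschitz in $x$. Replacing $Y_t$ by $Y_{t-\theta}$ gives
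\[
\E^0\big|\E^0[\Theta_tf(t,Y_t)|\G_t]\big|\le C(\sqrt\theta+e^{-\Lambda\theta}),\qquad0<\theta<t-t_0 .
\]
So the terms containing $\Theta(\hat c^+-\hat c^-)$ disappear from the equation for $p^\Lambda$ in the limit. The second moments of $p^\Lambda$ are bounded, and every limit point solves the equation that characterizes $p$. This proves the claim.

By Jensen's inequality and \eqref{loc}, it follows that for large $\Lambda$
\begin{equation}\label{def}
2\,\E^0\int_Ip^\Lambda_t\big(e(\hat c^+)+e(\hat c^-)\big)dt<\eta h .
\end{equation}

\emph{Step 4: weights.} Given a field $\ell$ with values in $[-1,1]$, define a process $\chi$ as follows. It is zero before the first ring and constant between rings. At a ring time $t$ it is set to
\[
\chi_t=\ell(t,Y_t)+(1-|\ell(t,Y_t)|)\Theta_t\in[-1,1].
\]
Two fields $\ell,\tilde\ell$ give $\E^0|\chi_t-\tilde\chi_t|\le2\Lambda\int_{t_0}^t\E^0|\ell-\tilde\ell|(r,Y_r)dr$. Hence Picard iteration yields a field with
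\[
\ell(t,Y_t)=\E^0[\chi_{t-}|\G_t,Y_t]\qquad dt\,d\PP\text{-a.e.}
\]
The jumps of $\chi$ have compensator $\Lambda(\ell(t,Y_t)-\chi_{t-})dt$, whose conditional mean given $(\G_t,Y_t)$ is zero. They do not coincide with jumps of $L$. By Lemma \ref{lem-proj}, the triple $(Y,\chi,\chi\hat c^\Theta)$ is therefore balanced.

It follows that the two probability kernels $(1\pm\ell)p^\Lambda$ solve \eqref{fp} without jumps, with the same initial value $p_{t_0}$. Their characteristics are convex combinations of $\hat c^+$ and $\hat c^-$, and both kernels are at most $2p^\Lambda$. By Lemma \ref{lem-sup} and \eqref{def}, Theorem \ref{thm-tv} applies to each of them, with the same $\rho^*$. The triangle inequality gives $\E^0\int_I|\ell(t,Y_t)|dt\le h/2$. Conditioning on the last ring before $t$, we obtain
\begin{equation}\label{corr}
\E^0\int_I\chi_t\Theta_tdt=\int_I\int_{t_0}^t\Lambda e^{-\Lambda(t-r)}\,\E^0[1-|\ell(r,Y_r)|]\,dr\,dt\ge\frac h2-\frac1\Lambda .
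\end{equation}

\emph{Step 5: two limits.} Along a subsequence $\Lambda\to\infty$, the conditional laws of $(Y_t,\chi_t,\Theta_t)$ converge narrowly. The first marginal of the limit is $p$. Under the limit, take the conditional means of $\chi$ and of $\chi\Theta$ given the state. Evaluate them at $X^\eps_t$, and call the results $\ell^\eps_t$ and $\vartheta^\eps_t$. Both lie in $[-1,1]$. We have
\[
\chi\hat c^\Theta=\tfrac12(\chi+\chi\Theta)\hat c^++\tfrac12(\chi-\chi\Theta)\hat c^- ,
\]
and \eqref{bal} passes to weak limits. By the definition of $\hat c^\pm$, the triple
\[
\big(X^\eps,\ \ell^\eps,\ \tfrac12(\ell^\eps+\vartheta^\eps)c^{+,\eps}+\tfrac12(\ell^\eps-\vartheta^\eps)c^{-,\eps}\big)
\]
is thus balanced. Moreover $\E^0\int_I\vartheta^\eps_tdt\ge h/2$ by \eqref{corr}.

Now let $\eps\to0$ along a sequence for which $(\ell^\eps,\vartheta^\eps)$ has a weak-$*$ limit $(\bar\ell,\vartheta)$. The factors $\varphi(X^\eps)$ and $\NN^{c^{\pm,\eps}}\varphi(X^\eps)$ converge strongly in $L^2$, and $\LL^{c^{\pm,\eps}}\varphi(X^\eps)$ converges strongly in $L^1$. Put $\bar\chi_t(u)=\bar\ell_t+\kappa\vartheta_t\zeta(t,X_{t-},u)$. Then $|\bar\chi|\le2$, and $(\bar X,q(\bar\chi),q(\bar\chi c))$ is balanced.

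Let $S$ be the minimum of $t_0+h$ and the first jump time of $L$ after $t_0$. Return to the measure $\PP$, and define
\[
\nu_t=0\ \ (t\le t_0),\qquad\nu_t(f)=\E\big[1_{\Omega_0}\,q_t(\bar\chi_tf(X_{t-},\cdot))\,\big|\,\G_t\big]\ \ (t_0<t\le S).
\]
Then $|\nu|\le2\mu$. On $(t_0,S]$ we have $X_{t-}=\bar X_t$. Also $\E[1_{\Omega_0}\,\cdot\,|\G_t]=\PP(\Omega_0|\G_{t_0})\E^0[\,\cdot\,|\G_t]$ by Lemma \ref{lem-proj}. So \eqref{bal} gives
\begin{equation}\label{before}
\nu_t(\varphi)=I^\nu_{t-}(\varphi)\qquad dt\,d\PP\text{-a.e. on }(t_0,S].
\end{equation}
The conditional probability of $\{S<t_0+h\}$ is at most $\|\lambda\|_\infty h$. Hence \eqref{loc} gives
\begin{equation}\label{nonzero}
\E\int_{t_0}^S\nu_t(\zeta)dt=\kappa\,\PP(\Omega_0)\,\E^0\int_{t_0}^S\vartheta_tw_tdt>0 .
\end{equation}

\emph{Step 6: continuation after $S$.} We claim that for $\varphi\ge0$,
\begin{equation}\label{atS}
|I^\nu_S(\varphi)|\le2\big(\varphi(x_0)+I_S^\mu(\varphi)\big)=2\,\E[\varphi(X_S)|\G_S].
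\end{equation}
The equality holds because $\varphi(x_0)+I_t^\mu(\varphi)$ is the c\`adl\`ag version of $\E[\varphi(X_t)|\G_T]$. If $L$ does not jump at $S$, the inequality follows from \eqref{before} by letting $t\uparrow S$. Suppose that $L$ jumps at $S$. Predictable $dt\,d\PP$-null sets are not charged by $dL$, so \eqref{before} and its analogue for $\mu$ hold at $t=S$. Adding the jump terms gives
\[
I^\nu_S(\varphi)=\nu_S(\varphi(x+\gamma)),\qquad\varphi(x_0)+I_S^\mu(\varphi)=\mu_S(\varphi(x+\gamma)),
\]
and \eqref{atS} follows again.

By the Riesz and Radon--Nikodym theorems, there is a $\G_S\vee\sigma(X_S)$-measurable $\varrho$ with $|\varrho|\le2$ and $I^\nu_S(\varphi)=\E[\varrho\varphi(X_S)|\G_S]$ for all $\varphi$. For $t>S$ put
\[
\nu_t(f)=\E[\varrho\,q_t(f(X_{t-},\cdot))|\G_t].
\]
Lemma \ref{lem-proj}, applied to $\varrho\{\varphi(X_t)-\varphi(X_{t\wedge S})\}$, shows that $\nu\in\mathcal T(\mu)$.

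This $\nu$ vanishes before $t_0$, and by \eqref{nonzero} it does not vanish on $I$. We can repeat the construction on any finite number of disjoint intervals. The resulting kernels are linearly independent.
\end{proof}

\section{Solution of the Constrained Problem}
A sequence of admissible controls is \emph{uniformly square integrable} if
\[
\lim_{R\to\infty}\sup_j\E\int_0^T|u^j_t|^21_{\{|u_t^j|>R\}}dt=0 .
\]
\begin{thm}\label{thm-main}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $V$ in \eqref{prob} be finite. The following are equivalent.
\begin{enumerate}
\item[(i)] The problem has a uniformly square integrable minimizing sequence.
\item[(ii)] It has an optimal admissible control.
\item[(iii)] It has an optimal feedback control.
\end{enumerate}
In particular, (iii) holds when $\Gamma$ is compact.
\end{thm}
\begin{proof}
Clearly (iii) implies (ii), and (ii) implies (i). Assume (i). By the de la Vall\'ee Poussin criterion, the flows of the minimizing sequence lie in a set $\mathcal K$ as in Lemma \ref{lem-comp}. Hence
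\[
\mathcal K^*=\{\mu\in\mathcal K:\ J_0(\mu)\le V,\ J_i(\mu)\le z_i\text{ for }1\le i\le p\}
\]
is nonempty, convex and compact. Let $\mu$ be an extreme point of it.

If $y'vy=0$ for some $y\ne0$, then $y'\sigma$ is $q$-almost surely constant by \eqref{cov}. Assumption \ref{a3} then forces $q$ to be a Dirac mass. So if $\mu$ is not pure, Theorem \ref{thm-split} shows that $\mathcal T(\mu)$ is infinite-dimensional. The integrands of $J_0,\dots,J_p$ and the function $\Phi(|u|)$ are $\mu$-integrable, so they define $p+2$ linear functionals on $\mathcal T(\mu)$. Take $\nu\neq0$ in their common kernel. Then $\mu\pm\eps\nu\in\mathcal K^*$ for small $\eps$, which contradicts extremality.

Thus $\mu$ is pure. The feedback control that generates it satisfies the constraints and has cost at most $V$.
\end{proof}

\begin{thm}\label{thm-pure}
Under Assumptions \ref{a1}--\ref{a3}, every relaxed flow is generated by an admissible control $u_t=\alpha(\upsilon,t,X_{t-})$, where $\upsilon$ is an $\mathcal H_0$-measurable uniform variable independent of $\G_T$. In particular, the flows of admissible controls form a convex set.
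\end{thm}
\begin{proof}
A given flow $\mu$ belongs to some $\mathcal K$ as in Lemma \ref{lem-comp}. By the preceding argument, the extreme points of $\mathcal K$ are pure. Choquet's theorem gives $\mu=\int_0^1\mu^\upsilon d\upsilon$ for a Borel family of pure flows. Disintegrating $\mu^\upsilon_t(dx,du)\,d\upsilon\,d\mathbf P$ gives a jointly measurable version. It is a pure flow for the filtration in which $\xi$ is replaced by $(\xi,\upsilon)$, with $\upsilon$ independent and uniform. Apply Lemma \ref{lem-sup} there and integrate out $\upsilon$.
\end{proof}

\begin{rem}
Take $dX=(1,t,\dots,t^{n-1})'u\,dW$ and $\Gamma=\{-1,1\}$. Choosing each sign with probability $1/2$ gives a deterministic relaxed flow. So there is a sign-valued $u$ such that, for each $t$, the vector $(\int_0^tr^ju_rdW_r)_{j<n}$ is independent of $W$. No single $u$ does this for all $n$. Otherwise the path of $\int u\,dW$ would be independent of $W$, and its bracket with $W$ would vanish.
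\end{rem}

For regular data, allowing extensions does not change the value.
\begin{lem}
In addition to Assumptions \ref{a1} and \ref{a2}, suppose that $p=0$, that $b,\sigma,\gamma$ are uniformly Lipschitz in $x$, and that $f_0,g_0$ are continuous with uniform quadratic growth. Then $V$ is the infimum of $J_0$ over $\mathbb G$-predictable controls.
\end{lem}
\begin{proof}
Approximate an admissible $u$ in $L^2$ by adapted step processes on deterministic grids. Projecting their values onto $\Gamma$ at most doubles the error, and the costs converge. So assume that $u=u_i$ on $(t_i,t_{i+1}]$, with $u_i$ being $\mathcal H_{t_i}$-measurable.

By Lemma \ref{lem-proj}, the law of $(u_0,\dots,u_i)$ given $\G_T$ is $\G_{t_i}$-measurable. We can therefore sample the $u_i$ successively, as $\G_{t_i}$-measurable functions of independent uniform variables, without changing the joint law of $(\xi,W,L,u)$. This law determines the cost. Conditioning on the uniform variables writes $J_0(u)$ as an average of costs of $\mathbb G$-predictable controls.
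\end{proof}

In \eqref{sde0} the control moves the drift only in directions in which it also moves the noise. The next theorem shows that this cannot be relaxed.
\begin{thm}\label{thm-sharp}
Consider $dX=(AX+Bu)dt+\sum_{j=1}^kD_ju\,dW^j$ with $X_0=0$ and constant matrices. Suppose that the span of $D_1u,\dots,D_ku$ is the same nonzero subspace $\mathcal E$ for all $u\ne0$. (This is automatic if $m=1$ and some $D_j\ne0$.) Then the conclusion of Theorem \ref{thm-main} holds for all closed $\Gamma$ and all costs satisfying Assumption \ref{a2} if and only if the range of $B$ is contained in $\mathcal E$.
\end{thm}
\begin{proof}
If the inclusion holds, let the columns of $\Pi$ be a basis of $\mathcal E$ and apply Theorem \ref{thm-main}.

Otherwise there are $u_1\in\R^m$ and $\mathsf e\perp\mathcal E$ with $\mathsf e'Bu_1=1$. Take $\Gamma=(\mathbb Z+\frac12)u_1$ and $J_0=\E\int_0^T(\mathsf e'X_t)^2dt$. With $u_t=y_tu_1$ we have
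\[
d(\mathsf e'X_t)=(\mathsf e'AX_t+y_t)dt .
\]
On each interval $(t_i,t_{i+1}]$ of a grid, use the two half-integers adjacent to $-\mathsf e'AX_{t_i}$, for durations that make the time average of $y$ equal to $-\mathsf e'AX_{t_i}$. The fourth moments of $X$ and $u$ are bounded uniformly in the mesh. Also $\sup_t\E(\mathsf e'X_t)^2\to0$ as the mesh tends to zero. So $V=0$ and (i) holds.

A control of zero cost would satisfy $y_t=-\mathsf e'AX_t$ almost everywhere. This is impossible near $t=0$, because $|y_t|\ge\frac12$ and $X_0=0$.
\end{proof}

The same obstruction occurs in the direct two-dimensional analogue of the singular case of \cite{Dong}.
\begin{exa}\label{ex-cone}
Let $\Gamma$ be the cone $\{|u^1|=|u^2|\}$, let $X_0=(1,0)'$, and let
\[
dX^1=u^1dt+u^1dW^1+u^2dW^2,\qquad dX^2=u^2dt,\qquad J_0=\E\Big[\int_0^T|X_t^2|^2dt+|X_T|^2\Big].
\]
Here $\sum_jD_j'D_j=I$, and the terminal weight is $I$. On any extension, It\^o's formula gives
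\[
\E|X_T^1|^2=e^{-T/2}+2\,\E\int_0^Te^{-(T-t)/2}\big(u^1_t+\tfrac12X^1_t\big)^2dt .
\]
Take $u^1=-X^1/2$, and let $u^2=\pm u^1$ with a rapidly alternating deterministic sign. Then $X^2\to0$ in $L^2$, so $V=e^{-T/2}$. An optimal control would need both $u^1=-X^1/2$ and $u^2=0$. This is impossible near $t=0$.
\end{exa}

The next example shows that extensions are needed. Tanaka's equation has been used for this purpose before, see \cite{BKR}.
\begin{exa}\label{ex-tanaka}
Let $L_t=1_{\{\tau\le t\}}$, with $\tau$ standard exponential and independent of $W$. Take $\Gamma=\{-1,1\}$, $dX=u\,dW-u\,dL$, $X_0=0$ and $J_0=\E X_T^2$. For every admissible control, $Z=\int u\,dW$ is a Brownian motion independent of $\tau$. Hence
\[
J_0=T+\E\int_0^{T\wedge\tau}(1-2u_tZ_t)dt\ge T+\int_0^Te^{-t}(1-2\E|Z_t|)dt .
\]
Equality holds exactly when $u=\operatorname{sgn}Z$ before $\tau$, and a weak solution of $dZ=\operatorname{sgn}(Z)dW$ achieves it. The pre-default part of a $\mathbb G$-predictable optimal control would give a strong solution of this equation. There is none.
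\end{exa}

\begin{exa}
Boundedness in $L^2$ cannot replace (i). Take $dX=u\,dW$, $X_0=0$, $\Gamma=\R$ and $J_0=\E[\int_0^TX_t^2dt+(|X_T|-1)^2]$. The control that replicates $\operatorname{sgn}(W_T-W_{T-\eps})$ has norm one and cost at most $\eps$. No control has cost zero.
\end{exa}

\section{Application to Portfolio Selection}
Consider a bank account and $m$ stocks exposed to counterparty default, under Assumption \ref{a1}. The interest rate $r$, the excess returns $\mathsf b$, the volatility matrix $\Sigma$ and the proportional losses at default $\mathsf g$ are bounded and $\mathbb G$-predictable. We assume $\Sigma_t\Sigma_t'>0$. If $u$ is the vector of amounts held in the stocks, the wealth satisfies
\[
dX_t=(r_tX_t+u_t'\mathsf b_t)dt+u_t'\Sigma_tdW_t-u_t'\mathsf g_tdL_t .
\]
Suppose that the final payment depends also on smoothed values of the fund,
\[
dY^j_t=\kappa_j(X_t-Y^j_t)dt,\qquad j=1,\dots,n-1,
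\]
with constants $\kappa_j>0$ and given initial values. The net payment is
\[
\mathsf P=\mathsf a_0X_T+\sum_{j\ge1}\mathsf a_jY^j_T-H,
\]
where the $\mathsf a_j$ are constants and $H\in L^2(\G_T)$ is a liability.

A portfolio is \emph{allowed} if it is an admissible control with values in a closed set $\Gamma$ and obeys the leverage limit $|u_t|\le K(1+|X_{t-}|)$ almost everywhere. The set $\Gamma$ may forbid short sales, impose minimum position sizes, or limit the number of stocks held. The mean-variance problem is
\begin{equation}\label{mv}
\text{minimize }\operatorname{Var}(\mathsf P)\text{ over allowed portfolios with }\E\mathsf P=z .
\end{equation}

\begin{thm}
Whenever \eqref{mv} is feasible, it has an optimal portfolio of the form $u_t=\alpha(t,X_{t-},Y_t)$, where $\alpha$ is a field and the wealth equation is solved on an extension. The same is true after adding finitely many shortfall constraints $\PP(\mathsf P<y_i)\le p_i$, provided that the problem stays feasible.
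\end{thm}
\begin{proof}
The state $(X,Y)$ satisfies \eqref{sde0} with $d=1$ and $\Pi=(1,0,\dots,0)'$. The term $r_tX_t$ belongs to $b$. Since $\Sigma\Sigma'>0$, the map $u\mapsto u'\Sigma_t$ is injective, which is Assumption \ref{a3}.

Let $f_0$ be zero where $|u|\le K(1+|x|)$ and $+\infty$ elsewhere, and let $g_0=(\mathsf P-z)^2$. The mean constraint consists of two inequalities for linear functions of the terminal state. The indicator of $\{\mathsf P<y_i\}$ is lower semicontinuous in that state. So Assumption \ref{a2} holds.

By the leverage limit, $\E\int_0^T|u_t|^4dt$ is bounded over all allowed portfolios. Every minimizing sequence is therefore uniformly square integrable, and Theorem \ref{thm-main} applies.
\end{proof}

\end{document}
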